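# Call Budgets for Detecting Prompt Dependence in LLM Judges: From One Round to log\* Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an LLM judge depends on the wording of its prompt must be decided from noisy calls. With $N$ items and $K$ prompts, the balanced design of Feng et al. (2026) needs at least order $\sqrt{NK}/\delta$ calls to detect prompt dispersion $\delta$. We determine how far this budget can be reduced when calls are allocated at random and in $r$ adaptive rounds. We assume independent calls with categorical verdicts and a prespecified $\delta$. Let $n=\min\{NK,1/\delta\}$. For fixed $r$ and fixed error levels with $\alpha+\beta<1$, the smallest sufficient budget as $n\to\infty$ is

$$
(c_r+o(1))\,\log\frac{1-\alpha}{\beta}\cdot\frac{\log n\,\log^{(r)}n}{\delta},
$$

where $\log^{(r)}$ is the $r$-fold logarithm, $c_1=1/2$, and $c_r=1$ for $r\ge2$. The formula holds uniformly over the number of prompts and the verdict alphabet. The lower bound also shows that an optimal design must be prepared to spend almost its whole budget in the first round. Finally, $\log^* n$ rounds come within a constant factor of the fully sequential budget, and $\log^* n-O(1)$ rounds are necessary for this.

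## 1 Introduction

Suppose that two LLM judges are equally sensitive to wording on average. Rewording shifts the first judge's verdict probabilities slightly on every item. It shifts the second judge's probabilities sharply on a few items and leaves the rest unchanged. Many repeats on a few items expose the first judge, while a few repeats on many items expose the second. An evaluator may face either judge, or anything between them. How many calls does the evaluator need?

Feng et al. (2026) answer this question for the design that gives $R$ calls to every item–prompt–order cell. For even $K$ and error levels summing to less than $3/4$, their matching bounds put the smallest detectable dispersion at order $1/(R\sqrt{NK})$. With $B=2NKR$ calls, this is $\sqrt{NK}/B$. They leave allocation based on observed variation to future work.

We optimize over all allocations. Because judge calls are often submitted in batches, we count both calls and rounds of feedback. Random allocation alone replaces $\sqrt{NK}$ by $\log^2 n$. A second round gives $\log n\log\log n$, and each further round takes another logarithm of the second factor.

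**Relation to existing work.** The closest result is Theorem 1 of Feng et al. (2026). We use their model, and our lower bounds use their device of perturbing two prompts in opposite directions. Other work on judge budgets allocates calls to estimate mean scores (Saha et al., 2026; Lee et al., 2026).

Sampling many units shallowly and few units deeply is Levin's work-investment strategy (Goldreich, 2014). Related designs test collections of distributions in average total variation (Levi et al., 2013; Diakonikolas and Kane, 2016). Repeated elimination appears in distilled sensing (Haupt et al., 2011). The closest precedent for our dependence on rounds is Agarwal et al. (2017), who obtain iterated logarithms and a $\log^*$ round bound for finding the most biased coins when the gap is known.

For mixtures of coins, Jamieson et al. (2016) adapt to unknown parameters up to logarithmic factors. Both they and Lee and Valiant (2021) show logarithmic penalties for fixed sampling depths. Carpentier and Locatelli (2016) prove a logarithmic cost of unknown difficulty in best-arm identification. Truncated likelihood ratios and the threshold for detecting one sparse signal are classical (Ingster, 1997; Donoho and Jin, 2004). Here only the mean squared effect is specified, so the cost of an unknown scale and the cost of limited rounds arise together. We show that they multiply, and we find the leading constant.

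**Contributions.**

*Exact budget.* We give matching asymptotic bounds for every fixed number of rounds, and for growing $r$ as long as $\log^{(r)}n\to\infty$ (Theorem 1).

*The first round.* In the same regime, later rounds cannot make up for a small first round, even if they receive any fixed multiple of the optimal budget (Theorem 2).

*Limits of feedback.* We determine the budget up to constants for every number of rounds, including fully sequential designs (Theorem 3).

## 2 Prompt Dispersion and Multi-Round Designs

Fix $N\ge1$ items, $K\ge2$ prompts, two candidate orders, and a finite verdict alphabet $\mathcal Z$ with $|\mathcal Z|\ge2$. A call to cell $(i,k,o)$ returns a fresh independent draw from an unknown law $P_{iko}$. Prompt dispersion is

$$
\theta=\frac1{NK}\sum_{i,k}\|P_{ik}-\bar p_i\|^2,\qquad
P_{ik}=\frac{P_{ik,AB}+P_{ik,BA}}2,\qquad
\bar p_i=\frac1K\sum_kP_{ik},
$$

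with the Euclidean norm. The null $\theta=0$ allows arbitrary item effects, order effects, and prompt–order interaction.

**Designs and budgets.** In each round, an *$r$-round design* chooses how many calls to make to each cell. It may use a random seed and all verdicts from earlier rounds. It has budget $B$ if it makes at most $B$ calls in every run. We write $r=\infty$ when every call may depend on all earlier verdicts.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A design and test are *valid* if they reject with probability at most $\alpha$ whenever $\theta=0$, and with probability at least $1-\beta$ whenever $\theta\ge\delta$. These probabilities include the seed. Let $B_r$ be the smallest budget of a valid $r$-round design.

All logarithms are natural. Put

$$
n=\min\{NK,1/\delta\},\qquad \ell_0=n,\qquad \ell_{j+1}=\max\{1,\log\ell_j\},\qquad \ell_\infty=1.
$$

Write $L=\ell_1$, and let $\log^*n$ be the first $j$ with $\ell_j=1$. Finally, set

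$$
\gamma=\log\frac{1-\alpha}{\beta},\qquad c_1=\tfrac12,\qquad c_r=1\quad(r\ge2).
$$

**Why the design must be random.** Unequal repeat counts alone do not improve the balanced rate.

**Proposition 1 (Deterministic allocation).** *Let $\delta<1/6$. A valid one-round design with nonrandom call counts needs $B\ge c\sqrt{NK}/\delta$, where $c>0$ depends only on $\alpha$ and $\beta$.*

## 3 Each Round Takes Another Logarithm

**Theorem 1 (Exact call budget).** *Fix $\alpha$ and $\beta$. Along any sequence of parameters $(N,K,\mathcal Z,\delta,r)$ with $\ell_r\to\infty$,*

$$
B_r=(1+o(1))\,c_r\,\gamma\,\frac{L\,\ell_r}{\delta}.\tag{1}
$$

*The same formula holds if the null is enlarged to $\theta\le\theta_0$ for any $\theta_0=o(\delta)$.*

For fixed $r$, the hypothesis is just $n\to\infty$. Appendix A proves the upper bound and Appendix B proves the lower bound.

**Where the factors come from.** The following account is informal. Suppose a fraction $\delta/x$ of the items have dispersion $x$. To find one with probability $1-e^{-\gamma}$, a design must examine about $\gamma x/\delta$ items at a depth that resolves $x$. A single nested design does this for every $x$: its $b$-th item is examined at resolution $y_b=b\delta/\gamma$.

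Resolving $y$ with false-positive rate $e^{-a}$ takes about $a/y$ calls. The first round therefore costs

$$
a\sum_{b\le\gamma n}\frac1{y_b}\approx\frac{a\gamma L}{\delta}.
$$

With one round, the $b$-th item needs $a\approx\log b$, and summing $(\log b)/b$ gives $L^2/2$. With two rounds, the first only has to discard all but a $1/L$ fraction of the unaffected items, so $a\approx\log L$ suffices. Repeating this step gives $a\approx\ell_r$.

| Design | Smallest valid budget as $n\to\infty$ |
|---|---|
| One round, deterministic | $\Omega(\sqrt{NK}/\delta)$ |
| One round, randomized | $(\tfrac12+o(1))\,\gamma\log^2 n/\delta$ |
| Two rounds | $(1+o(1))\,\gamma\log n\log\log n/\delta$ |
| $r\ge2$ rounds, $r$ fixed | $(1+o(1))\,\gamma\log n\log^{(r)}n/\delta$ |
| At least $\log^* n$ rounds | $\Theta(\log n/\delta)$ |

## 4 The Limits of Feedback

**A small pilot does not help.** A natural plan is to run a small pilot and use it to direct most of the calls. The next result rules out this plan at the optimal budget.

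**Theorem 2 (Size of the first round).** *Fix $m\ge1$ and let $\ell_r\to\infty$. Suppose a valid $r$-round design has budget $B\le L\ell_r^m/\delta$ and always makes at most $B'$ calls in its first round. Then*

$$
B'\ge(1-o(1))\,c_r\,\gamma\,\frac{L\,\ell_r}{\delta}.
$$

Taking $m=2$ and $B'=B$ gives the lower bound in Theorem 1. Our matching design spends at most $L/\delta=o(B_r)$ calls on all later rounds together.

**How many rounds are useful.** The gains stop when the iterated logarithm becomes constant.

**Theorem 3 (Every number of rounds).** *There are positive constants $c,C,n_0$, depending only on $\alpha$ and $\beta$, such that*

$$
c\,\frac{L\ell_r}{\delta}\le B_r\le C\,\frac{L\ell_r}{\delta}
\qquad\text{for all } n\ge n_0 \text{ and } 1\le r\le\infty.
$$

Thus $r=\log^*n$ gives $B_r=O(B_\infty)$. Conversely, if $B_r\le AB_\infty$ for a constant $A$, then $\ell_r\le AC/c$, and hence $r\ge\log^*n-O(1)$.

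## 5 Conclusion

The factor $\sqrt{NK}$ in the cost of detecting prompt dependence comes from fixing the allocation deterministically. With random allocation and feedback, two smaller costs remain. Not knowing how the effect is spread across items costs $\log n$, and having only $r$ rounds to dismiss false positives costs $\log^{(r)}n$.

**Limitations and future work.** The results are asymptotic and worst-case. Iterated logarithms grow slowly, so Equation (1) is not a numerical planning rule for present benchmark sizes. We assume independent calls from fixed laws, and we study detection rather than estimation of $\theta$. When $\ell_r$ stays bounded, we give the order of the budget but not its constant.

# Supplementary Material

Throughout, $\eta\in(0,1/4]$ is fixed while the limit is taken, and is then sent to zero. Since $n\ge\ell_r$, the condition $\ell_r\to\infty$ implies $n\to\infty$. If $\ell_r>1$, then $\ell_k=e^{\ell_{k+1}}\ge\ell_{k+1}+1$ for $k<r$. Hence, for every $c>0$,

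$$
\sum_{k=1}^re^{-c\ell_k}\le\frac{e^{-c\ell_r}}{1-e^{-c}}.\tag{S1}
$$

This makes the estimates below uniform in $r$.

## A Attaining the Budget

Fix $g>\gamma$. Constants in this appendix may depend on $\eta$ and $g$.

### A.1 Random blocks

Let $G=\min\{K,\lceil1/\eta\rceil\}$. A *block* consists of a uniformly random item $i$ and a uniformly random set $S$ of $G$ prompts. Its dispersion is

$$
x=\frac1G\sum_{k\in S}\Big\|P_{ik}-\frac1G\sum_{l\in S}P_{il}\Big\|^2
=\frac1{2G^2}\sum_{k,l\in S}\|P_{ik}-P_{il}\|^2.
$$

Two distinct prompts both lie in $S$ with probability $G(G-1)/[K(K-1)]$. Therefore

$$
\mathbb Ex=\frac{1-1/G}{1-1/K}\,\theta\in[(1-\eta)\theta,\ \theta].\tag{S2}
$$

We have $x\le1$. Centering at $\bar p_i$ can only increase the sum of squares, so also $x\le NK\theta$. Since $n\delta=\min\{NK\delta,1\}$, the condition $\theta\ge\delta$ implies $\min\{x,n\delta\}\ge(\delta/\theta)x$. Thus

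$$
\mathbb E\min\{x,n\delta\}\ge(1-\eta)\delta\qquad\text{whenever }\theta\ge\delta.\tag{S3}
$$

### A.2 Probing one block

**Proposition S1 (A one-round probe).** *There is a constant $D=D(\eta)$ with the following property. For $a,y>0$, a block can be tested in one round with at most $(1-2\eta)^{-3}a/y+G$ calls so that*

- *if $x\le\eta^2y$, it passes with probability at most $De^{-a}$;*
- *if $x\ge y$, it fails with probability at most $De^{-\eta^2a}$.*

**Proof.** Let $T$ be the smallest multiple of $G$ that is at least $(1-2\eta)^{-3}a/y$. Call each prompt $t=T/G$ times, choosing each call's candidate order by a fair coin. The verdicts for prompt $k$ are iid from $P_{ik}$. Let $\widehat P_k$ be their empirical law, and put $X_k=\sqrt t\,\|\widehat P_k-P_{ik}\|$.

We have $\mathbb EX_k^2=1-\|P_{ik}\|^2\le1$. Changing one verdict changes $X_k$ by at most $\sqrt{2/t}$, so the bounded-differences inequality gives $\mathbb P(X_k>1+z)\le e^{-z^2}$. Hence $\mathbb Ee^{(1-\eta)X_k^2}$ is bounded by a constant depending only on $\eta$.

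Let $\widehat x$ be the block dispersion computed from the $\widehat P_k$. Centering across prompts is an orthogonal projection, so $T(\sqrt{\widehat x}-\sqrt x)^2\le\sum_kX_k^2$. The $X_k$ are independent and $G\le\lceil1/\eta\rceil$. Markov's inequality therefore gives

$$
\mathbb P\big(|\sqrt{\widehat x}-\sqrt x|\ge z\big)\le De^{-(1-\eta)Tz^2}.
$$

Let the block pass when $\sqrt{\widehat x}\ge(1-\eta)\sqrt y$. The two claims follow with $z=(1-2\eta)\sqrt y$ and $z=\eta\sqrt y$. ∎

### A.3 The design and its errors

Draw independent blocks indexed by $b=0,1,\dots,\lfloor gn\rfloor$, with dispersions $x_b$. Assign them resolutions

$$
y_0=\eta\delta,\qquad y_b=b\delta/g\quad(b\ge1).
$$

Then $y_b\le1$ and $\sum_b1/y_b=(g+o(1))L/\delta$.

In round $j$, use fresh calls to probe every block that has passed all earlier rounds. Block $b$ is probed with $y=y_b$ and

$$
a=\begin{cases}\log(b+1)+\eta L,&r=1,\\ (1+\eta)\,\ell_{r+1-j},&r\ge2.\end{cases}
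$$

Reject if some block passes all $r$ rounds. Also stop and reject if the next round would bring the number of calls made after round one above $L/\delta$.

**Budget.** Rounding in the first round costs $O(n)=O(1/\delta)$ calls. For $r=1$, we have $\sum_{1\le b\le gn}\log(b+1)/b=(\frac12+o(1))L^2$. In both cases the total is at most

$$
\frac{1+2\eta+o(1)}{(1-2\eta)^3}\;c_r\,g\,\frac{L\ell_r}{\delta}.\tag{S4}
$$

**Type-I error.** Suppose $\theta\le\theta_0=o(\delta)$. For $X\ge0$, we have $\sum_{b\ge1}\mathbb P(X>b)\le\mathbb EX$. Together with (S2) and Markov's inequality for $b=0$, this gives

$$
\sum_b\mathbb P(x_b>\eta^2y_b)\le\frac{\theta}{\eta^3\delta}+\frac{g\theta}{\eta^2\delta}=o(1).
$$

We may therefore condition on blocks that all satisfy $x_b\le\eta^2y_b$.

For $r=1$, some block passes with probability at most $Dn^{-\eta}\sum_b(b+1)^{-1}=o(1)$. For $r\ge2$, some block passes the last round with probability at most $(gn+1)Dn^{-1-\eta}=o(1)$.

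It remains to bound the chance of exceeding the cap. For $j<r$, put $k=r+1-j$. A block reaches round $j+1$ with probability at most $De^{-(1+\eta)\ell_k}$. Its probe there costs $O(\ell_{k-1}/y_b)=O(e^{\ell_k}/y_b)$. By (S1), the expected cost of all later rounds, run without the cap, is

$$
O\Big(\frac L\delta\sum_{k=2}^re^{-\eta\ell_k}\Big)=o(L/\delta).
$$

By Markov's inequality, the cap is exceeded with probability $o(1)$. The type-I error is thus $o(1)$.

**Type-II error.** Suppose $\theta\ge\delta$, and put $x'=\min\{x,n\delta\}$. If $x'\ge\eta\delta$, then at least $1+\lfloor gx'/\delta\rfloor\ge gx'/\delta$ indices satisfy $y_b\le x$. In every case their number is at least $g(x'-\eta\delta)/\delta$. The blocks are identically distributed, so (S3) gives

$$
\sum_b\mathbb P(x_b\ge y_b)\ge g(1-2\eta).
$$

By independence, some block has $x_b\ge y_b$ except with probability at most $e^{-g(1-2\eta)}$. The first such block fails a probe with probability $o(1)$, by Proposition S1 and (S1). Exceeding the cap causes rejection, so it cannot reduce power.

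Finally, reject also when an independent coin with success probability $(1-\eta)\alpha$ succeeds. The two errors are then at most

$$
(1-\eta)\alpha+o(1)\qquad\text{and}\qquad\big(1-(1-\eta)\alpha\big)e^{-g(1-2\eta)}+o(1).
$$

Since $g>\gamma$, for all sufficiently small $\eta$ these are eventually below $\alpha$ and $\beta$. Letting $\eta\downarrow0$ and then $g\downarrow\gamma$ in (S4) proves the upper bound in Theorem 1, including for the enlarged null. ∎

## B Lower Bounds

Sections B.1–B.5 prove Theorem 2. We hide a sparse effect at a random scale. Unless the first round happens to examine an affected pair of prompts deeply, the whole transcript is close to its null law.

### B.1 A prior over scales

Use two verdict categories, and let $\mathbb P_0$ denote the array in which every cell is fair. Put

$$
f=\frac{2\lfloor K/2\rfloor}{K}\in[2/3,1],\qquad \Delta=\frac{(1+\eta)\delta}{f}\le2\delta.
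$$

Draw an alternative array as follows, independently of the design's seed.

1. Within each item, choose a uniformly random set of $\lfloor K/2\rfloor$ disjoint pairs of prompts. This matching has $J=fNK/2\ge n/3$ pairs in total.

2. Independently draw a scale $s\in I=[\eta L,(1-\eta)L]$. Its density is $1/[(1-2\eta)L]$ if $r\ge2$, and $2s/[(1-2\eta)L^2]$ if $r=1$. Set
$$
\varepsilon=e^{-s},\qquad w=\frac\Delta\varepsilon,\qquad \rho^2=\frac{2w}{1+2w}.
$$

3. Make each pair *active* independently with probability $\varepsilon$, and give it an independent fair sign $\sigma$. The two prompts of an active pair return category 1 with probabilities $(1+\sigma\rho)/2$ and $(1-\sigma\rho)/2$, in both orders. All other cells are fair.

Every item mean is fair, and each active pair contributes $\rho^2$ to $NK\theta$. Uniformly over $s\in I$, we have $w\le2n^{-\eta}$ and $J\varepsilon\ge n^\eta/3$. Chebyshev's inequality for the number of active pairs shows that $\theta/(f\Delta)\to1$ in probability. Since $f\Delta=(1+\eta)\delta$, every valid test satisfies

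$$
\mathbb P_{\rm prior}(\text{accept})\le\beta+o(1).\tag{S5}
$$

Both densities of $s$ are at most $4/L$. Integrating $e^{-s}$ over the set where $e^{-s}<\Delta x/y$ gives

$$
\mathbb E_s\big[\varepsilon\,\mathbf 1\{wx>y\}\big]\le\frac{8\delta x}{Ly}\tag{S6}
$$

for any $x\ge0$ and $y>0$ that do not depend on $s$. We will apply (S6) to statistics of the null transcript, whose law does not depend on $s$.

### B.2 Frozen likelihood ratios

Fix the seed, the matching, and $s$. Reveal calls one at a time, in a fixed order within each round. Encode the verdict of a call to pair $u$ as $\xi=\pm1$, reversing the sign for the pair's second prompt. Under $\mathbb P_0$, each $\xi$ is a fair sign independent of the past.

The likelihood ratio of an active pair to an inactive pair is

$$
\Lambda_u=\frac12\sum_{\sigma=\pm1}\ \prod_{\text{calls to }u\text{ so far}}(1+\sigma\rho\xi).
$$

Each call to $u$ multiplies $\Lambda_u$ by $1+\nu\xi$, where $\nu$ is determined by the past and $|\nu|\le\rho<1$. In particular, $\Lambda_u$ is a $\mathbb P_0$-martingale that at most doubles at each step.

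Let $t_{uj}$ count the calls to $u$ through round $j$, and let $t_u=t_{ur}$. The value $t_{uj}$ is known when round $j$ begins. Define

$$
a_j=(1-\eta)\ell_{r+1-j}\quad(j<r),\qquad a_r=(1-\eta)s.
$$

Eventually $\log2\le a_1\le\dots\le a_r$ for all $s\in I$. Call $u$ *deep in round $j$* if $wt_{uj}>(1-\eta)a_j$.

Let $H$ be the set of pairs that are deep in round one. It does not depend on any verdict, so with probability $(1-\varepsilon)^{|H|}$ none of its pairs is active. Conditional on this event, the likelihood ratio of the full transcript against $\mathbb P_0$ is

$$
Z=\prod_{u\notin H}(1-\varepsilon+\varepsilon\Lambda_u).
$$

Adaptivity does not affect this formula, because the design makes the same choices on the same history under both laws.

*Freeze* a pair $u\notin H$ at the first of the following times:

- **(a)** the start of a round $j\ge2$ in which it is deep;
- **(b)** a call in a round $j$ after which $\Lambda_u\ge e^{a_j}$.

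Freezing is only part of the analysis and does not alter the design. Let $M_u$ be $\Lambda_u$ stopped at freezing. We also write $M_u$ for its final value. In case (a), $M_u\le e^{a_{j-1}}$. In case (b), $M_u\le2e^{a_j}$. In all cases, $M_u\le2e^{a_r}$.

For an unfrozen pair, $\Lambda_u=M_u$. For a frozen pair, $\Lambda_u\ge0$. Using $\varepsilon\le1/2$ and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain

$$
\log(1-\varepsilon+\varepsilon\Lambda_u)\ge\varepsilon(M_u-1)-\varepsilon^2(M_u-1)^2-2\varepsilon M_u\mathbf 1\{u\text{ frozen}\}.
$$

Different martingales $M_u$ never move at the same call, so they are orthogonal. Also, $(1-Z)_+\le(-\log Z)_+$. It follows that

$$
\mathbb E_0(1-Z)_+\le\sqrt V+V+2F,\tag{S7}
$$

where

$$
V=\varepsilon^2\sum_{u\notin H}\mathbb E_0(M_u-1)^2,\qquad
F=\varepsilon\sum_{u\notin H}\mathbb E_0[M_u;\ u\text{ frozen}].
$$

### B.3 The variance term

Let $\widetilde M_u$ be $M_u$ stopped when it first reaches or exceeds $2$, and let $E$ be the event that this occurs. Each call to $u$ changes $\widetilde M_u$ by at most $2\rho$, so

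$$
\mathbb P_0(E)\le\mathbb E_0(\widetilde M_u-1)^2\le4\rho^2\,\mathbb E_0t_u.
$$

Outside $E$, we have $M_u=\widetilde M_u$. Optional stopping gives $\mathbb E_0[M_u;E]=\mathbb E_0[\widetilde M_u;E]$, which lies between $2\mathbb P_0(E)$ and $4\mathbb P_0(E)$. Thus

$$
\mathbb E_0[(M_u-1)^2;E]\le\mathbb E_0[M_u^2;E]\le8e^{a_r}\mathbb P_0(E).
$$

Together these give $\mathbb E_0(M_u-1)^2\le36e^{a_r}\rho^2\,\mathbb E_0t_u$. Now $\sum_ut_u\le B$, $\varepsilon\rho^2\le4\delta$, and $\varepsilon e^{a_r}=e^{-\eta s}\le n^{-\eta^2}$. Since $\delta B\le L^{m+1}$,

$$
V\le144\,n^{-\eta^2}\delta B=o(1).\tag{S8}
$$

### B.4 The frozen pairs

**Case (a).** A pair frozen at the start of round $j\ge2$ has

$$
wt_u>\tfrac\eta2\,\ell_{r+1-j},\qquad M_u\le e^{a_{j-1}}=\ell_{r+1-j}^{\,1-\eta}.
$$

Apply (S6) with $x=t_u$ and sum over pairs. The contribution of case (a) to $\mathbb E_sF$ is at most

$$
\frac{16\,\delta B}{\eta L}\sum_{j=2}^r\ell_{r+1-j}^{-\eta}
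=\frac{16\,\delta B}{\eta L}\sum_{k=2}^re^{-\eta\ell_k}.\tag{S9}
$$

**Case (b).** We first bound how often a likelihood ratio can reach $2$. Let $\pi_u$ be the $\mathbb P_0$-probability that $\Lambda_u\ge2$ at some time. Let $S_u^*$ be the largest absolute partial sum of the signs observed on $u$. Doob's inequality gives $\mathbb E_0(S_u^*)^2\le4\mathbb E_0t_u$.

At all times, $\Lambda_u\le e^{\rho S_u^*}$. Since $\rho^2\le2w$, reaching $2$ requires $5w(S_u^*)^2>1$. The statistic $S_u^*$ does not depend on $s$, so (S6) gives

$$
\mathbb E_s\Big[\varepsilon\sum_u\pi_u\Big]\le\frac{160\,\delta B}{L}.\tag{S10}
$$

This bound holds for any number of rounds.

Next we bound the chance of climbing from $2$ to $e^{a_j}$ without becoming deep. Put $p=1+\eta$. For $k\ge1$, the binomial coefficients satisfy $0\le\binom p{2k}\le\binom p2$. Hence, for $|\nu|\le\rho$,

$$
\mathbb E_0(1+\nu\xi)^p\le1+\frac{p(p-1)\rho^2}{2(1-\rho^2)}\le e^{p\eta w}.
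$$

Therefore $\Lambda_u^p\,e^{-p\eta wt}$ is a nonnegative supermartingale, where $t$ is the current number of calls to $u$. When $\Lambda_u$ first reaches $2$, its value is at most $4^p\le16$.

If $u$ is frozen by rule (b) in round $j$, then it is not deep in that round. The supermartingale has then reached at least $\exp\{pa_j-p\eta(1-\eta)a_j\}$. The maximal inequality for nonnegative supermartingales, applied from the first time $\Lambda_u\ge2$, gives

$$
\mathbb E_0[M_u;\ \text{case (b) in round }j]
\le2e^{a_j}\cdot16\,\pi_u\,e^{-pa_j+p\eta(1-\eta)a_j}
=32\,\pi_u\,e^{-\eta^3a_j}.
$$

For every $j$ and every $s\in I$, we have $a_j\ge\frac\eta2\ell_{r+1-j}$. Combining this bound with (S1), (S9), and (S10), we get a constant $C_\eta$ such that

$$
\mathbb E_sF\le C_\eta\,\frac{\delta B}{L}\,e^{-\eta^4\ell_r/2}\le C_\eta\,\ell_r^m\,e^{-\eta^4\ell_r/2}=o(1).\tag{S11}
$$

Equations (S7), (S8), and (S11) show that $\mathbb E_s\mathbb E_0(1-Z)_+=o(1)$, uniformly over seeds and matchings.

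### B.5 The first round

Keep the seed fixed. We now bound the average of $\varepsilon|H|$ over the scale and the matching.

For $r\ge2$, the condition $u\in H$ means $e^{-s}<\Delta t_{u1}/[(1-\eta)^2\ell_r]$. Integrating against the uniform density gives

$$
\mathbb E_s\big[\varepsilon\mathbf 1\{u\in H\}\big]\le\frac{\Delta t_{u1}}{(1-2\eta)(1-\eta)^2L\ell_r}.
$$

For $r=1$, the condition is $se^{-s}<\Delta t_{u1}/(1-\eta)^2$. If it holds anywhere in $I$, let $s_0$ be the infimum of those points. Since $\int_{s_0}^\infty se^{-s}\,ds=(s_0+1)e^{-s_0}$ and $s_0\ge\eta L$,

$$
\mathbb E_s\big[\varepsilon\mathbf 1\{u\in H\}\big]\le\Big(1+\frac1{\eta L}\Big)\frac{2\Delta t_{u1}}{(1-2\eta)(1-\eta)^2L^2}.
$$

The seed fixes the first-round counts, and each prompt is matched with probability $f$. The average of $\sum_ut_{u1}$ over matchings is therefore at most $fB'$. In both cases,

$$
\mathbb E_{s,\,\rm matching}\big[\varepsilon|H|\big]\le(\kappa_\eta+o(1))\lambda,
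$$

where

$$
\kappa_\eta=\frac{1+\eta}{(1-2\eta)(1-\eta)^2},\qquad
\lambda=\frac{\delta B'}{c_rL\ell_r}.
$$

Because $\varepsilon\le n^{-\eta}$, Jensen's inequality shows that the average of $(1-\varepsilon)^{|H|}$ is at least $e^{-(\kappa_\eta+o(1))\lambda}$. This holds uniformly over seeds.

Let $q$ be the test's acceptance probability under $\mathbb P_0$, given the seed. It depends on neither the matching nor $s$, and its mean over seeds is at least $1-\alpha$. Given the seed, the matching, and $s$, the acceptance probability under the prior is at least

$$
(1-\varepsilon)^{|H|}\,\mathbb E_0[Z;\ \text{accept}]\ \ge\ (1-\varepsilon)^{|H|}\,q-\mathbb E_0(1-Z)_+.
$$

Average first over $s$ and the matching, and then over the seed. By (S5),

$$
\beta+o(1)\ge(1-\alpha)\,e^{-(\kappa_\eta+o(1))\lambda}.
$$

Hence $\liminf\lambda\ge\gamma/\kappa_\eta$. Letting $\eta\downarrow0$ proves Theorem 2, and with it the lower bound in Theorem 1. ∎

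### B.6 Proof of Theorem 3

First consider a fully sequential design with $B\le L/\delta$. Use the prior of Section B.1 with $\eta=1/4$ and uniform $s$. Take $H=\varnothing$, and freeze a pair only when $\Lambda_u\ge2$.

Then $M_u\le4$, and (S7) still holds. The first display of Section B.3 gives $V\le16n^{-1/4}L=o(1)$. Equation (S10) gives $\mathbb E_sF\le640\,\delta B/L$. A valid design therefore satisfies

$$
\beta\ge1-\alpha-1280\,\delta B/L-o(1).
$$

Thus $B_\infty\ge c'L/\delta$ for some $c'>0$ and all large $n$.

By Theorem 1, there is a constant $\ell_*>1$ such that $B_r$ is within a factor of two of $c_r\gamma L\ell_r/\delta$ whenever $\ell_r\ge\ell_*$. Take $n_0$ large enough that $L\ge\ell_*$.

If $\ell_r<\ell_*$, let $r'<r$ be the last index with $\ell_{r'}\ge\ell_*$. Then $\ell_{r'}<e^{\ell_*}$, and

$$
c'\,\frac L\delta\le B_\infty\le B_r\le B_{r'}\le2\gamma e^{\ell_*}\frac L\delta.
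$$

Since $1\le\ell_r<\ell_*$, this proves the remaining cases. ∎

### B.7 Proof of Proposition 1

We apply the second-moment argument of Feng et al. (2026) to the least-sampled pairs. Fix a matching with $J=N\lfloor K/2\rfloor\ge NK/3$ pairs. At least $J/2$ of them receive $t_u\le2B/J$ calls. Make exactly these pairs active, with independent fair signs and $\rho^2=6\delta<1$. Every resulting array has $\theta\ge(J/2)\rho^2/(NK)\ge\delta$.

For each active pair,

$$
\mathbb E_0\Lambda_u^2=\frac{(1+\rho^2)^{t_u}+(1-\rho^2)^{t_u}}2\le e^{\rho^4t_u^2/2}.
$$

Over these pairs, $\sum_ut_u^2\le2B^2/J$. The chi-square divergence of the mixture from $\mathbb P_0$ is therefore at most $\exp\{108\,\delta^2B^2/(NK)\}-1$. Validity requires total variation at least $1-\alpha-\beta$, and hence chi-square divergence at least $4(1-\alpha-\beta)^2$. Solving for $B$ proves the claim. ∎
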